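# Learning Rotations with a Matrix Cauchy Perturbation: The Exact Regret Rate of Follow the Perturbed Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a rotation of $\mathbb R^n$ online by Follow the Perturbed Leader (FTPL). The minimax regret over $T\ge n$ rounds is of order $\sqrt{nT}$, but the known guarantees for FTPL with data-independent noise exceed it by a power of $n$. We show that the best regret attainable by this method is
$$\Theta\Big(\sqrt{nT\,\log\big(2+\min\{n,T/n\}\big)}\Big),$$
on both $SO(n)$ and $O(n)$. The upper bound uses a matrix Cauchy perturbation, which smooths the support functions of both groups with a dimension-free constant. The lower bound holds for every data-independent perturbation, even one whose law changes from round to round. Thus the polynomial loss can be removed, but no such perturbation attains the minimax rate.

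## 1 Introduction

Attitude determination (Wahba, 1965), point-set registration (Umeyama, 1991) and tracking (Arora, 2009) all require a rotation that maps given vectors close to given targets. Smith and Warmuth (2008) asked how well this can be done online, with no statistical assumption on the data. Hazan, Kale and Warmuth (2016) showed that the minimax regret is of order $\sqrt{nT}$. Their algorithm combines projected gradient descent with randomized rounding.

A simpler candidate is FTPL (Kalai and Vempala, 2005), which adds a random matrix to the accumulated data and solves the offline problem. This was the method of the conference paper of Hazan, Kale and Warmuth (2010a), where it was claimed to attain the optimal rate. A corrigendum withdrew the claim and left FTPL with the bound $O(n\sqrt T)$. The standard analysis of Gaussian noise (Abernethy et al., 2014; Kotłowski and Warmuth, 2015) improves this to $O(n^{3/4}\sqrt T)$.

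To our knowledge, it has remained open whether another noise distribution gives the rate originally claimed, or even comes within logarithmic factors of it.

This paper answers both questions. A rotation-invariant noise with heavy-tailed singular values gives regret $O(\sqrt{nT\log n})$, and for $T\ge n^2$ no data-independent noise does better. For shorter horizons we also determine the rate up to a constant.

## 2 Perturbed leaders for rotations

### 2.1 Model

Let $n\ge2$ and let $\mathcal K$ be $SO(n)$ or $O(n)$. In round $t$ the learner chooses $R_t\in\mathcal K$, receives unit vectors $x_t,y_t$, and pays
$$\tfrac12|R_tx_t-y_t|^2=1-\langle R_t,L_t\rangle,\qquad L_t=y_tx_t^\top .$$
Here $\langle A,B\rangle=\operatorname{tr}A^\top B$, and we call $\langle R_t,L_t\rangle$ the gain. Put $X_t=L_1+\dots+L_t$ and $h(A)=\max_{R\in\mathcal K}\langle R,A\rangle$. The expected regret is
$$\mathrm{Reg}_T=h(X_T)-\sum_{t=1}^T\mathbb E\langle R_t,L_t\rangle .$$
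Given random matrices $N_t$, FTPL plays
$$R_t\in\arg\max_{R\in\mathcal K}\langle R,X_{t-1}+N_t\rangle ,$$
with ties broken by a fixed measurable rule.

We write $\sigma_1\ge\dots\ge\sigma_n$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 A heavy-tailed perturbation: the matrix Cauchy law

Let $G_1,G_2$ be independent $n\times n$ matrices with i.i.d. standard Gaussian entries. The matrix $C=G_1G_2^{-1}$ has density proportional to
$$\det(I+CC^\top)^{-n}=\prod_{j=1}^n\big(1+\sigma_j(C)^2\big)^{-n}.$$
This is the matrix Student law with one degree of freedom (Dickey, 1967). It is invariant under transposition and under multiplication on either side by orthogonal matrices. For a scale $s>0$ our perturbation is
$$N=s\,e^{W}\,\bar C, \tag{1}$$
where $\bar C$ has the law of $C$ conditioned on $\|C\|\le n^2$, and $W$ is independent and uniform on $[0,1]$.

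To see the appeal of this law, compare it with a standard Gaussian matrix. Both have entries of typical size one. The Gaussian matrix has nuclear norm of order $n^{3/2}$, whereas $\sigma_j(C)$ is of order $n/j$, for a total of order $n\log n$. Each dyadic band of indices contributes about $n$. The lower bound shows that, for long horizons, a constant fraction of these bands is needed.

### 2.3 Theoretical guarantees

We use two assumptions.

**Assumption 1.** The unit vectors $x_t,y_t$ are arbitrary but fixed before the game starts.

**Assumption 2.** The law of $N_t$ may depend on $n$, $T$, $t$ and $\mathcal K$, but not on the data.

Assumption 2 requires no moment, density or symmetry. Put $\ell_{n,T}=\log(2+\min\{n,T/n\})$. All proofs are in Appendix A.3.

**Theorem 1.** *Let $T\ge n\ge2$ and $\mathcal K\in\{SO(n),O(n)\}$.*

*(i) If each $N_t$ has the law (1) with $s=\sqrt{T/(n\ell_{n,T})}$, then every sequence satisfying Assumption 1 has*
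$$\mathrm{Reg}_T\lesssim\sqrt{nT\,\ell_{n,T}} .$$

*(ii) For any perturbations satisfying Assumption 2, some sequence satisfying Assumption 1 has*
$$\mathrm{Reg}_T\gtrsim\sqrt{nT\,\ell_{n,T}} .$$

Part (i) replaces the excess factor $n^{1/4}$ of the Gaussian bound by $O(\sqrt{\log n})$. Part (ii) shows that FTPL misses the minimax rate whenever both $n$ and $T/n$ tend to infinity. It does not apply to noise that adapts to the data.

The upper bound rests on a smoothing inequality. Write
$$\delta_L^2F(A)=F(A+L)+F(A-L)-2F(A).$$

**Theorem 2.** *Let $N$ have the law (1). For both groups and all $X,L\in\mathbb R^{n\times n}$,*
$$0\le\mathbb E\,\delta_L^2h(X+N)\lesssim\frac{\|L\|_F^2}{s},\qquad \mathbb E\|N\|_*\lesssim s\,n\log n .$$

For $O(n)$, the first inequality follows from an exact identity for log-determinants. For $SO(n)$, the function $h$ is also non-smooth where the determinant is negative and the two smallest singular values meet. We control this set by integrating by parts along rotations of the rows of $(G_1,G_2)$.

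## 3 Implementation

To sample (1), draw $G_1,G_2$, solve $CG_2=G_1$, and repeat until $\|C\|\le n^2$. The expected number of attempts is bounded by a constant. Under Assumption 1, one sample can be used in all rounds.

In round $t$, compute a singular value decomposition $X_{t-1}+N=U\Sigma V^\top$. On $O(n)$, play $UV^\top$. On $SO(n)$, play $U\operatorname{diag}(1,\dots,1,\det UV^\top)V^\top$. Each round is therefore one call to the offline solver, with no projection or rounding step.

## 4 Conclusion

We have determined, up to constants, the best regret of FTPL with data-independent noise for learning rotations. A matrix Cauchy perturbation attains it. For long horizons it exceeds the minimax regret by a factor of order exactly $\sqrt{\log n}$.

## A Appendix

### A.1 Further related work

The choice of a matrix perturbation has mostly been studied for eigenvector problems (Hazan et al., 2010b; Dwork et al., 2014; Garber et al., 2015; Kotłowski and Warmuth, 2015). Allen-Zhu and Li (2017) avoid the polynomial dimension factors there with a different algorithm. Negrea et al. (2027) analyse FTPL with anisotropic Gaussian noise. Jiang et al. (2026) use data-adaptive smoothings of the nuclear norm, which fall outside Assumption 2.

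The reduction from regret to the smoothness of a perturbed support function follows Abernethy et al. (2014). Exact averaging over Cauchy disorder goes back to Lloyd (1969), and to Brouwer (1995) for Hermitian Cauchy matrices. Identity (5) below has an operator-algebraic counterpart in Haagerup and Schultz (2009). The determinantal Student family of Section 2.2, with a larger exponent, is the low-rank prior of Dalalyan (2020) and Mai (2021).

### A.2 Special cases: long horizons and gains of higher rank

**Corollary 3.** *For $T\ge n^2$, the smallest worst-case regret of FTPL under Assumptions 1 and 2 is $\Theta(\sqrt{nT\log n})$.*

This is immediate from Theorem 1. The upper bound does not need rank-one gains.

**Corollary 4.** *With $s=\sqrt{T/(n\log n)}$, the perturbation (1) gives regret $O(\sqrt{nT\log n})$ on every fixed sequence of matrices with $\|L_t\|_F\le1$.*

This follows from Theorem 2 and inequality (11) below, whose first term is at most $2\mathbb E\|N\|_*$.

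### A.3 Proofs

We use four standard facts.

**The offline problem.** On $O(n)$, $h(A)=\|A\|_*$. On $SO(n)$,
$$h(A)=\|A\|_*-2\omega(A),\qquad \omega(A)=\sigma_n(A)\mathbf 1\{\det A<0\}$$
(Umeyama, 1991). The function $\omega$ is the operator-norm distance to $\{\det\ge0\}$, so it is 1-Lipschitz.

**Pinching.** For orthogonal projections $\Pi,\Pi'$,
$$\|A\|_*\ge\|\Pi'A\Pi\|_*+\|\Pi'^\perp A\Pi^\perp\|_* . \tag{2}$$

**Derivatives of singular vectors.** Let $A=\sum_j\sigma_ju_jv_j^\top$, and suppose that $(\sigma,u,v)=(\sigma_n,u_n,v_n)$ is simple with $\sigma>0$. In a direction $V$, we have $\dot\sigma=u^\top Vv$ and
$$\dot u=\sum_{j<n}\frac{\sigma\,u_j^\top Vv+\sigma_j\,u^\top Vv_j}{\sigma^2-\sigma_j^2}\,u_j,\qquad
\dot v=\sum_{j<n}\frac{\sigma_j\,u_j^\top Vv+\sigma\,u^\top Vv_j}{\sigma^2-\sigma_j^2}\,v_j . \tag{3}$$
Matrices with a repeated singular value form a semialgebraic set of codimension two.

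**Tails.** Szarek (1991) proved that, for a universal $c_0$, all $1\le j\le n$ and all $\alpha>0$,
$$\mathbb P\big(\sigma_{n+1-j}(G_2)\le\alpha j/\sqrt n\big)\le(c_0\alpha)^{j^2}.$$
Since $\sigma_j(C)\le\|G_1\|/\sigma_{n+1-j}(G_2)$ and $\mathbb E\|G_1\|^4\lesssim n^2$, it follows that
$$\mathbb P(\sigma_1(C)>r)\lesssim \frac nr,\qquad \mathbb P(\sigma_j(C)>r)\lesssim\Big(\frac n{jr}\Big)^4\quad(j\ge2). \tag{4}$$
Thus $\mathbb P(\|C\|\le n^2)$ tends to one. It is positive for each $n$, so it is bounded below by a universal constant. Integrating (4) gives $\mathbb E\sigma_1(N)\lesssim sn\log n$, and $\mathbb E\sigma_j(N)\lesssim sn/j$ for $j\ge2$.

#### A.3.1 Smoothing the nuclear norm

**Lemma 5.** *For all $X$ and $L$, $\ \mathbb E\,\delta_L^2\|\cdot\|_*(X+C)\le\frac4\pi\|L\|_F^2$.*

*Proof.* For $\eta>0$ let $F_\eta(A)=\frac12\log\det(\eta^2I+AA^\top)$. We have $A+\eta C=(AG_2+\eta G_1)G_2^{-1}$, and $AG_2+\eta G_1$ has the law of $(\eta^2I+AA^\top)^{1/2}G_2$. Hence
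$$\mathbb E\log|\det(A+\eta C)|=F_\eta(A). \tag{5}$$
Let $C'$ be an independent copy of $C$. The variable $\log|\det(X+C+\eta C')|$ is integrable, because the determinant is a nonzero rational function of Gaussian variables. Applying (5) in the two possible orders gives
$$\mathbb EF_\eta(X+C)=\mathbb EF_1(X+\eta C'). \tag{6}$$

Write $\mathbf A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and define $\mathbf L$ likewise. Then $F_\eta(A)=\frac12\log|\det(\mathbf A-\mathrm i\eta)|$. Its second derivative in direction $L$ is $-\frac12\operatorname{Re}\operatorname{tr}[((\mathbf A-\mathrm i\eta)^{-1}\mathbf L)^2]$, so
$$|\delta_L^2F_\eta|\le\|L\|_F^2/\eta^2 .$$
We use this directly for $\eta\ge1$, and through (6) for $\eta<1$, to obtain
$$\mathbb E\,\delta_L^2F_\eta(X+C)\le\|L\|_F^2/\max\{1,\eta\}^2 .$$

Finally, $\int_0^\infty\log(1+\sigma^2/\eta^2)\,d\eta=\pi\sigma$ gives
$$\delta_L^2\|\cdot\|_*=\frac2\pi\int_0^\infty\delta_L^2F_\eta\,d\eta .$$
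Fubini's theorem applies, because Weyl's inequality also gives $|\delta_L^2F_\eta|\le2n\log(1+\|L\|/\eta)$. Integrating over $\eta$ proves the lemma. ∎

#### A.3.2 Smoothing the smallest singular value

In Lemmas 6–8, $X=\operatorname{diag}(\xi_1,\dots,\xi_n)$ with all $\xi_i\ge0$. We write $A=X+C=\sum_j\sigma_ju_jv_j^\top$ and $(\sigma,u,v)=(\sigma_n,u_n,v_n)$. The $i$th coordinate of $u$ is $u(i)$.

Two transformations preserve both the law of $C$ and the singular values of $A$:

- *Transposition* of $C$ exchanges $u$ and $v$.
- *Conjugation* of $C$ by a diagonal sign matrix changes the signs of the pairs $(u(i),v(i))$.

Fix $i$, and put $x=e_i$, $\xi=\xi_i$ and
$$\mu(\sigma)=\mathbb E[u(i)^2\mid\sigma]=\mathbb E[v(i)^2\mid\sigma]\le1 .$$
Define $a_j=x^\top u_j$, $b_j=x^\top Cv_j$ and $C_{jk}=u_j^\top Cv_k$. We abbreviate
$$a=a_n=u(i),\qquad b=b_n=\sigma u(i)-\xi v(i),\qquad c=C_{nn}=\sigma-u^\top Xv .$$

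**Lemma 6.** *We have*
$$\mathbb E[u(i)v(i)\mid\sigma]=\frac{2\sigma\xi}{1+\sigma^2+\xi^2}\,\mu(\sigma). \tag{7}$$
*Moreover, if $\varphi$ is Lipschitz, semialgebraic and compactly supported in $(0,\infty)$, then*
$$\mathbb E\Big[\varphi(\sigma)\,\sigma\sum_{j<n}\frac{a^2+b^2+a_j^2+b_j^2}{\sigma_j^2-\sigma^2}\Big]=\mathbb E\big[\varphi'(\sigma)(a^2+b^2)+\varphi(\sigma)(ab-c)\big]. \tag{8}$$

*Proof.* A planar rotation of two of the $2n$ rows of $(G_1,G_2)$ preserves their joint law. Rotating row $i$ of $G_1$ against a row of $G_2$, or against another row of $G_1$, moves $C$ with velocity
$$V_z=xz^\top+Czx^\top C\qquad\text{or}\qquad V'_z=(xz^\top-zx^\top)C ,$$
respectively. Here $z$ is the coordinate vector of the second row. We extend this notation linearly to all $z$.

We first check that derivatives along these rotations have mean zero for the test functions
$$H_z=\varphi(\sigma)\,a\,z^\top v,\qquad H'_z=\varphi(\sigma)\,b\,z^\top u,\qquad \int_0^\sigma\mathbf 1_{\mathcal I}(r)\,dr,$$
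where $\mathcal I\subset(0,\infty)$ is a compact interval. Each is a bounded semialgebraic function of the top singular triple of
$$A^{-1}=G_2(XG_2+G_1)^{-1}.$$
The stacked matrix of $G_1$ and $G_2$ almost surely has rank $n$ along the whole orbit. So $\sigma\to0$ whenever $XG_2+G_1$ becomes singular, and the test functions are constant near such points. Elsewhere they are locally Lipschitz outside a set of codimension two, which almost every orbit avoids. Their derivatives therefore integrate to zero around almost every orbit. By semialgebraic cell decomposition, the number of monotonicity intervals on an orbit is uniformly bounded. The derivatives are thus integrable, and they have mean zero.

For (7), use the third test function and the field $V_x$. Along this field,
$$\dot\sigma=u(i)v(i)+(\sigma v(i)-\xi u(i))(\sigma u(i)-\xi v(i))=(1+\sigma^2+\xi^2)u(i)v(i)-\sigma\xi\,(u(i)^2+v(i)^2).$$
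As $\mathcal I$ is arbitrary, this has conditional mean zero given $\sigma$.

For (8), consider $\sum_z\partial_{V_z}H_z$ and $\sum_z\partial_{V'_z}H'_z$, summed over an orthonormal basis. Neither sum depends on the basis. At a given point we evaluate the first in the basis $(v_j)$ and the second in the basis $(u_j)$, held fixed during differentiation. We have
$$u_k^\top V_{v_j}v_l=a_k\delta_{jl}+C_{kj}b_l,\qquad u_k^\top V'_{u_j}v_l=a_kC_{jl}-\delta_{kj}b_l .$$
Using (3), $a=x^\top u$ and $b=x^\top Cv$, we find
$$\sum_z\partial_{V_z}H_z=\varphi'\,a(a+cb)+\varphi\sum_{j<n}\frac{a_j[\sigma(a_j+C_{jn}b)+\sigma_jcb_j]+a[\sigma_jC_{jj}b+\sigma(a+C_{nj}b_j)]}{\sigma^2-\sigma_j^2},$$
$$\sum_z\partial_{V'_z}H'_z=\varphi'\,b(ac-b)+\varphi\,(c-ab)+\varphi\sum_{j<n}\frac{b_j[\sigma_ja_jc+\sigma(aC_{nj}-b_j)]+b[\sigma(a_jC_{jn}-b)+\sigma_jaC_{jj}]}{\sigma^2-\sigma_j^2}.$$
Subtract the second line from the first. In the numerators, all terms containing $c$, $C_{jj}$, $C_{jn}$ or $C_{nj}$ cancel, leaving $\sigma(a^2+b^2+a_j^2+b_j^2)$. The difference has mean zero, which is (8). ∎

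The next lemma controls the boundary term of (8) at $\sigma=0$.

**Lemma 7.** $\limsup_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb E[u(i)^2\mathbf 1\{\sigma\le\varepsilon\}]\lesssim1$.

*Proof.* Let $D=(I+X^2)^{-1/2}$. The matrices $D(XG_2+G_1)$ and $D(G_2-XG_1)$ are independent standard Gaussian matrices. It follows that
$$A^{-1}=XD^2+DC'D,$$
where $C'$ has the law of $C$. Let $\sigma_1(C')\,qp^\top$ be the top singular component of $C'$. We may take $p$ and $q$ uniform on the sphere, independent of each other and of the singular values.

By (4), outside an event of probability $O_n(\varepsilon^2)$,
$$\|A^{-1}-\sigma_1(C')(Dq)(Dp)^\top\|\le\varepsilon^{-1/2}.$$
Suppose this holds and $\sigma\le\varepsilon\le1/4$. Then $\sigma_1(C')|Dp||Dq|\in[\frac1{2\sigma},\frac2\sigma]$, and
$$|u(i)|\le\sigma|A^{-1}e_i|\le\frac{2|(Dp)(i)|}{|Dp|}+\sqrt\varepsilon .$$
Apply the first bound in (4) conditionally on $p,q$. Up to a constant, the limit superior is at most
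$$n\,\mathbb E|Dq|\;\mathbb E\frac{(Dp)(i)^2}{|Dp|}\lesssim\sqrt d\;\mathbb E\frac{(Dg)(i)^2}{|Dg|},$$
where $g$ is a standard Gaussian vector and $d=\operatorname{tr}D^2$.

If $d\le2$, bound the last ratio by $|g(i)|$. If $d>2$, then $0\le D_{jj}\le1$ gives
$$\mathbb E\big[g(i)^2e^{-r|Dg|^2}\big]\le\prod_j(1+2rD_{jj}^2)^{-1/2}\le(1+2r)^{-d/2}\le(1+dr)^{-1}.$$
Integrating against $(\pi r)^{-1/2}dr$ over $(0,\infty)$ yields $\mathbb E[g(i)^2/|Dg|]\le\sqrt{\pi/d}$. ∎

Define
$$\Gamma=\frac{\sigma}{\sigma_{n-1}^2-\sigma^2},\qquad \kappa_i(X)=\mathbb E[u(i)^2\Gamma]=\mathbb E[v(i)^2\Gamma].$$

**Lemma 8.** $\int_1^e\kappa_i(X/r)\,\frac{dr}r\lesssim1$.

*Proof.* Let $\varphi_0(\sigma)=1/(1+(\sigma-\xi)^2)$, so that $|\varphi_0'|\le\varphi_0$. By (7),
$$\mathbb E[a^2+b^2\mid\sigma]=\frac{(1+(\sigma-\xi)^2)(1+(\sigma+\xi)^2)}{1+\sigma^2+\xi^2}\,\mu(\sigma)\le\frac{2\mu(\sigma)}{\varphi_0(\sigma)}. \tag{9}$$
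In the other direction, transposition symmetry and $2u(i)v(i)\le u(i)^2+v(i)^2$ give
$$\varphi_0(\sigma)\,\mathbb E[a^2+b^2\mid\sigma_1,\dots,\sigma_n]\ge\mathbb E[u(i)^2\mid\sigma_1,\dots,\sigma_n].$$

Let $\chi$ be the piecewise linear cutoff that rises from 0 to 1 on $[\varepsilon,2\varepsilon]$ and falls back to 0 on $[1/\varepsilon,2/\varepsilon]$. Apply (8) with $\varphi=\chi\varphi_0$. All terms on the left are nonnegative, so the left side is at least $\mathbb E[\chi(\sigma)u(i)^2\Gamma]$. By (9) and $2ab\le a^2+b^2$, the right side is at most
$$\frac2\varepsilon\,\mathbb E[u(i)^2\mathbf 1\{\sigma\le2\varepsilon\}]+3-\mathbb E[c\,\chi(\sigma)\varphi_0(\sigma)].$$
The variable $c\varphi_0(\sigma)$ is bounded, because $|c|\le\sigma+\|X\|$. Let $\varepsilon\to0$ and use Lemma 7. For a universal $c_1$ we obtain
$$\kappa_i(X)\le c_1-\mathbb E[c\,\varphi_0(\sigma)].$$

Now apply this to $X/r$. The difference $\sigma-\xi$ becomes $w(r)=(\sigma_n(X+rC)-\xi)/r$, and $rw'(r)=c-w$ almost everywhere. Hence, for almost every $C$,
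$$-\int_1^e\frac{c}{1+w^2}\,\frac{dr}r=-\big[\arctan w\big]_1^e-\int_1^e\frac{w}{1+w^2}\,\frac{dr}r\le\pi+\frac12 .$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 2.** The bound on $\mathbb E\|N\|_*$ follows from (4). By convexity $\delta_L^2h\ge0$, so conditioning on $\|C\|\le n^2$ increases its expectation by at most a constant factor. By homogeneity it is enough to prove
$$\mathbb E\,\delta_L^2h(X+e^WC)\lesssim\|L\|_F^2 .$$
For $O(n)$ this follows from Lemma 5.

The support functions of $SO(n)$ and $O(n)\setminus SO(n)$ are convex and sum to $2\|\cdot\|_*-2\sigma_n$. So, on $SO(n)$,
$$\delta_L^2h\le2\delta_L^2\|\cdot\|_*-2\delta_L^2\sigma_n .$$
It remains to bound second differences of $\Psi(X)=\mathbb E\sigma_n(X+C)$, which is finite by (4). Let
$$M(\sigma,X)=\sigma X\big((1+\sigma^2)I+X^\top X\big)^{-1}.$$
Then
$$\nabla\Psi(X)=\mathbb E[uv^\top]=2\,\mathbb E[uu^\top M(\sigma,X)].$$
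For nonnegative diagonal $X$, this follows from (7) on the diagonal and from sign symmetry off the diagonal. Orthogonal invariance extends it to all $X$.

Along the line $X+\tau L$ we therefore have $\langle\nabla\Psi,L\rangle=2\mathbb Ef(\tau)$, where $f=u^\top ML^\top u$. Almost surely the line $X+C+\tau L$ avoids repeated singular values, so $f$ is locally absolutely continuous. To bound $\dot f$ at a given $\tau$, work in the singular bases of $X+\tau L$. We use three estimates.

1. $M=\min\{\sigma,1\}\widehat M$, where $\widehat M$ is diagonal, has entries in $[0,1]$, and depends on $C$ only through $\sigma$.
2. $\|\dot M\|\le\|L\|$. Indeed, $M/\sigma$ is a block of $(\mathbf X-\mathrm i\sqrt{1+\sigma^2})^{-1}$, so varying $X$ contributes at most $\sigma\|L\|/(1+\sigma^2)\le\|L\|/2$. Also $\|\partial_\sigma M\|\le1/2$ and $|\dot\sigma|\le\|L\|$.
3. By (3), $|\dot u|\le(|Lv|+|L^\top u|)\,\sigma_{n-1}/(\sigma_{n-1}^2-\sigma^2)$. Moreover,
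$$\min\{\sigma,1\}\,\frac{\sigma_{n-1}}{\sigma_{n-1}^2-\sigma^2}=\min\{\sigma,1\}\Big(\Gamma+\frac1{\sigma_{n-1}+\sigma}\Big)\le1+\Gamma .$$

Together they give
$$|\dot f|\le\|L\|^2+(1+\Gamma)\big(|Lv|+|L^\top u|\big)\big(|L^\top u|+|L\widehat Mu|\big).$$
Bound each product of norms by a sum of squares. Sign symmetry removes the cross terms between coordinates, and we get
$$\mathbb E|\dot f(\tau)|\lesssim\sum_i\big(|Le_i|^2+|L^\top e_i|^2\big)\big(1+\kappa_i(X+\tau L)\big). \tag{10}$$

We have $|\delta_L^2\Psi(X)|\le2\int_{-1}^1\mathbb E|\dot f|\,d\tau$ and $\mathbb E\sigma_n(X+rC)=r\Psi(X/r)$. Apply (10) to $(X/r,L/r)$, noting that the singular bases do not depend on $r$. The variable $r=e^W$ has law $dr/r$ on $[1,e]$. For each $\tau$, Lemma 8 bounds the average over $r$ by a constant times $\|L\|_F^2$. This completes the proof. ∎

#### A.3.3 The upper bound

**Proof of Theorem 1(i).** The expected regret depends only on the marginal laws of the $N_t$, so take $N_t=N$. If $R$ is optimal for $A$, then
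$$\langle R,L\rangle\ge h(A)-h(A-L)=h(A+L)-h(A)-\delta_L^2h(A).$$
Summing over rounds gives
$$\mathrm{Reg}_T\le\mathbb E\big[h(X_T)+h(N)-h(X_T+N)\big]+\sum_{t=1}^T\mathbb E\,\delta_{L_t}^2h(X_{t-1}+N). \tag{11}$$
The sum is $O(T/s)$ by Theorem 2. Put $\rho=T/n$. If $\rho>n^2/4$, the first term is at most $2\mathbb E\|N\|_*\lesssim sn\ell_{n,T}$.

Otherwise let $J=\lfloor n/(2\sqrt\rho)\rfloor\in[1,n/2]$. Write $N=\sum_j\sigma_ju_jv_j^\top$, and let $\Pi'$ and $\Pi$ project onto its first $J$ left and right singular vectors. By (2),
$$\|X_T+N\|_*\ge\sum_{j\le J}\big(\sigma_j+u_j^\top X_Tv_j\big)+\|\Pi'^\perp X_T\Pi^\perp\|_*-\sum_{j>J}\sigma_j .$$
The two singular frames may be taken independent and Haar distributed. Hence $\mathbb E\,u_j^\top X_Tv_j=0$, and Jensen's inequality gives
$$\mathbb E\|\Pi'^\perp X_T\Pi^\perp\|_*\ge(1-J/n)^2\|X_T\|_* .$$
Since $\|X_T\|_*\le T$, Weyl's inequality also gives
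$$\omega(X_T+N)\le\sigma_{\lceil n/2\rceil}(X_T)+\sigma_{\lfloor n/2\rfloor+1}(N)\le2\rho+\sigma_{J+1}(N).$$
So, for both groups, the first term of (11) is at most
$$(2J+4)\rho+4\sum_{j>J}\mathbb E\sigma_j(N)\lesssim n\sqrt\rho+sn\log(n/J)\lesssim\sqrt{nT}+sn\ell_{n,T}.$$
In both cases, the stated choice of $s$ proves the bound. ∎

#### A.3.4 The lower bound

Fix perturbations satisfying Assumption 2, and let $\mathcal R$ be their worst-case regret. Then $\mathcal R$ also bounds the mean regret on any random sequence that is independent of the perturbations.

We replace every gain $L_t$ below by $UL_tV^\top$, where $U,V$ are independent Haar elements of $SO(n)$, drawn once. Equivalently, we keep the gains and replace $N_t$ by $U^\top N_tV$. From now on $N_t$ denotes this rotated noise, and we call the gains chosen by the adversary *moves*.

**Undoing a move.** Let $Z_1,\dots,Z_q$ be bounded, exchangeable, centred and independent of the noise and of $U,V$. Let $S=\sum_{k\le q}Z_k$. Suppose that $X_{t-1}=X+S$ for a fixed $X$, and that the next move is $-Z_q$. The prediction depends on the $Z_k$ only through $S$. Hence
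$$-\mathbb E\langle R_t,L_t\rangle=\frac1q\,\mathbb E\langle R_t,S\rangle\ge\frac1q\,\mathbb E\big[h(X+N_t+S)-h(X+N_t)\big]\ge0, \tag{12}$$
where the last step is Jensen's inequality. These differences of $h$ are bounded, so no moment of $N_t$ is needed.

**Waiting.** To wait for $k\ge2$ rounds, play $y_1e_1^\top,\dots,y_ke_1^\top$ in uniformly random order, where the $y_j$ are equally spaced on a great circle. The moves sum to zero. By (12), applied to the negatives of the moves not yet played, the learner's expected gain is nonpositive in each of these rounds.

**Random signs.** Let the $Z_k$ be i.i.d. uniform on $\{\pm e_ie_i^\top:i\le m\}$, and let $S_q=\sum_{k\le q}Z_k$. Each of the first $m$ diagonal entries of $S_q$ has variance $\nu=q/m$ and fourth moment at most $3\nu^2+\nu$. By Hölder's inequality,
$$\mathbb E\|S_q\|_*\ge\frac{m\nu}{\sqrt{3\nu+1}},\qquad\mathbb E\|S_q\|_F\le\sqrt q. \tag{13}$$

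Play $T$ such moves with $m=n-1$. The learner's mean gain is zero and $h(S_T)=\|S_T\|_*$, so $\mathcal R\gtrsim\sqrt{nT}$. This recovers the bound of Hazan et al. (2016). We may therefore assume that $n$ and $\rho=T/n$ exceed a large universal constant. Put
$$\Lambda=\lfloor\rho/4\rfloor,\qquad \mathcal D(N)=\sum_{j=1}^n\min\{\sigma_j(N),\Lambda\}.$$

The first lemma shows that large noise is costly.

**Lemma 9.** *The average of $\mathbb E\,\mathcal D(N_t)$ over $t>T/2$ is at most $8\mathcal R$.*

*Proof.* For $t_0\in\{2,\dots,T\}$, wait for $t_0$ rounds and then play $e_1e_1^\top,\dots,e_ne_n^\top$ cyclically. The identity gains 1 in each round after $t_0$, so
$$\mathcal R\ge\sum_{t>t_0}\big(1-\mathbb E\langle R_t,L_t\rangle\big),$$
and every summand is nonnegative.

Let $Y_k$ be the sum of the first $k$ cyclic moves. If $t-1-t_0=k$, the gain in round $t$ is at most $h(Y_{k+1}+N_t)-h(Y_k+N_t)$. Sum over $t_0$, and keep only the terms with $t>T/2$ and $0\le k<n\Lambda$. All these pairs $(t,k)$ occur, and the sum over $k$ telescopes:
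$$T\mathcal R\ge\sum_{t>T/2}\mathbb E\big[n\Lambda+h(N_t)-h(\Lambda I+N_t)\big].$$

For $N_t=\sum_j\sigma_ju_jv_j^\top$ and any orthogonal $R$,
$$n\Lambda+\|N_t\|_*-\langle R,\Lambda I+N_t\rangle=\frac12\sum_j\big(\Lambda|Rv_j-v_j|^2+\sigma_j|Rv_j-u_j|^2\big)\ge\frac14\sum_j\min\{\sigma_j,\Lambda\}\,|u_j-v_j|^2 .$$
The random rotations make the conditional mean of $|u_j-v_j|^2$ equal to 2. On $SO(n)$ we lose in addition at most
$$2\omega(N_t)-2\omega(\Lambda I+N_t)\le2\min\{\sigma_n,\Lambda\}\le2\mathcal D(N_t)/n .$$
Each summand is therefore at least $\mathbb E\,\mathcal D(N_t)/4$, and there are at least $T/2$ of them. ∎

Next we show that noise which is too small at any one scale makes the leader unstable. Let $\mathcal M$ be the set of powers of two in $[\max\{2^{12},n\rho^{-1/4}\},\,n/2]$. Put
$$K=|\mathcal M|\asymp\ell_{n,T},\qquad\beta=\lceil\rho/K\rceil^{1/2},\qquad\eta=\beta/128 .$$
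For $m\in\mathcal M$ let $J=2^{-12}m$ and
$$\tau_m(N)=\frac{\sqrt m}{n}\Big(\sum_{j>J}\sigma_j(N)^2\Big)^{1/2}.$$
Call $N$ *quiet at scale $m$* if
$$\tau_m(N)\le\eta/128\qquad\text{and}\qquad\sigma_{J+1}(N)+\eta\le\Lambda\sqrt{m/n}. \tag{14}$$
Let $P$ project onto the first $m$ coordinates, and let $Q=I-P$.

**Lemma 10.** *Condition on singular values of $N_t$ that are quiet at scale $m$. Let $A=\Lambda Q+N_t$, and let $S=S_q$ be as in (13), with $m\beta^2/2\le q\le m\beta^2$. Then*
$$\mathbb E[h(A+S)-h(A)]\ge m\beta/8 .$$

*Proof.* Split $N_t=N^0+N^1$, where $N^0$ consists of the top $J$ singular components. Let $\Pi'$ and $\Pi$ project onto the left and right singular vectors of $A$ whose singular values are at most $\eta$. By Weyl's inequality and (14),
$$\sigma_{n-m-J}(A)\ge\Lambda-\sigma_{J+1}(N_t)>\eta ,$$
so these projections have rank at most $2m$.

We show that their ranges nearly contain that of $P$. For $f$ in the range of $P$, put $\tilde f=f-QN^1f/\Lambda$. Then
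$$A\tilde f=N^0\tilde f+PN^1f-N^1QN^1f/\Lambda .$$
The first term vanishes for $f$ in a subspace of codimension at most $J$. Since $|\Pi^\perp\tilde f|\le|A\tilde f|/\eta$, we obtain
$$\|\Pi^\perp P\|_F\le\sqrt J+\frac{\|PN^1P\|_F}{\eta}+\frac{\eta+\sigma_{J+1}(N_t)}{\eta\Lambda}\,\|N^1P\|_F .$$
Averaging over the rotations gives $\mathbb E\|PN^1P\|_F^2=(m/n)^2\|N^1\|_F^2$ and $\mathbb E\|N^1P\|_F^2=(m/n)\|N^1\|_F^2$. By (14),
$$\mathbb E\|\Pi^\perp P\|_F\le\sqrt m\,\Big(\frac1{64}+\frac{2\tau_m}\eta\Big)\le\frac{\sqrt m}{32}.$$
The same argument for $A^\top$ gives the same bound for $\Pi'$.

Apply (2) to $A+S$. Use Jensen's inequality in $S$ on the complementary block and the triangle inequality on the other block. As $S=PSP$, this gives
$$\mathbb E\big[\|A+S\|_*-\|A\|_*\big]\ge\mathbb E\|\Pi'S\Pi\|_*-4m\eta\ge\mathbb E\|S\|_*-\mathbb E\Big[\|S\|_F\big(\|\Pi^\perp P\|_F+\|\Pi'^\perp P\|_F\big)\Big]-4m\eta .$$
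By (13) and independence, the right side is at least $m\beta(\frac14-\frac1{16}-\frac1{32})$. On $SO(n)$, the term $\omega$ costs at most a further $2\mathbb E\|S\|\le2\beta\sqrt m\le m\beta/32$. ∎

**Proof of Theorem 1(ii).** We show that $\mathcal R\ge2^{-31}n\sqrt{\rho K}$. Suppose not.

*Step 1: some scale is usually quiet.* Let $N$ be a matrix with $\mathcal D(N)\le n\rho^{0.6}$. For every $m\in\mathcal M$,
$$\min\{\sigma_{J+1}(N),\Lambda\}\le\mathcal D(N)/J\le2^{12}\rho^{0.85},\qquad\text{whereas}\qquad\Lambda\sqrt{m/n}\gtrsim\rho^{0.875}.$$
As $\rho$ is large, $\sigma_{J+1}(N)<\Lambda$ and the second condition in (14) holds at every scale.

Let $k$ range over powers of two, with $\sigma_j=0$ for $j>n$. Splitting into dyadic blocks gives
$$\Big(\sum_{j>J}\sigma_j^2\Big)^{1/2}\le\sum_{k\ge J}\sqrt k\,\sigma_{k+1}.$$
Multiply by $\sqrt m/n=64\sqrt J/n$, sum over $m$, and exchange the sums:
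$$\sum_{m\in\mathcal M}\tau_m(N)\le\frac{256}n\sum_kk\min\{\sigma_{k+1},\Lambda\}\le\frac{512\,\mathcal D(N)}n .$$
Consequently, for an arbitrary $N$, the fraction of scales at which $N$ is not quiet is at most
$$\frac{\mathcal D(N)}{n\rho^{0.6}}+\frac{2^{23}\,\mathcal D(N)}{n\beta K}\le\frac{2^{24}\,\mathcal D(N)}{n\sqrt{\rho K}} .$$
By Lemma 9 and our supposition, there is an $m\in\mathcal M$ for which the average over $t>T/2$ of $\mathbb P(N_t\text{ is not quiet at scale }m)$ is at most $1/16$.

*Step 2: the adversary exploits that scale.* Let $B=m\beta^2$. This is an integer, and $2B\le2T/K\le T/4$. The adversary proceeds as follows.

1. It builds $\Lambda Q$ in $\Lambda(n-m)$ rounds, using the moves $e_ie_i^\top$ with $i>m$.
2. It waits until the end of round $\lfloor T/2\rfloor$.
3. It plays as many complete epochs $Z_1,\dots,Z_B,-Z_B,\dots,-Z_1$ as fit, each with fresh random signs on the first $m$ coordinates.
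4. It fills any remaining rounds with fresh random signs.

By Jensen's inequality, $\mathbb Eh(X_T)\ge h(\Lambda Q)=\Lambda(n-m)$. This is at least the learner's gain in the first phase. Fresh random signs give the learner mean gain zero, and all other rounds give it nonpositive mean gain by (12).

Call a round *active* if its move is $-Z_q$ with $q>B/2$. Active rounds make up at least $1/8$ of the rounds $t>T/2$. By Step 1,
$$\sum_{t\text{ active}}\mathbb P(N_t\text{ is quiet at scale }m)\ge\Big(\frac18-\frac1{16}\Big)\frac T2=\frac T{32}.$$
Inequality (12) also holds conditionally on the singular values of $N_t$. Combining it with Lemma 10 gives
$$\mathcal R\ge\frac T{32}\cdot\frac{m\beta}{8B}=\frac T{256\,\beta}\ge\frac{n\sqrt{\rho K}}{512}.$$
This contradicts the supposition. Hence $\mathcal R\gtrsim n\sqrt{\rho K}\asymp\sqrt{nT\,\ell_{n,T}}$. ∎
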